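# Quantization of Probability Distributions by Mean Splitting: Exact Wasserstein-1 Asymptotics under Positivity and Tail Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-split algorithm approximates a continuous distribution on the line with finite mean by $2^n$ atoms. Bilgin, Hallqvist Elias, Selby and Stanley-Marbell bounded its Wasserstein-1 error from above. This article proves a limit theorem. Suppose that the density of the absolutely continuous part is positive almost everywhere on the support, and that each tail is bounded, satisfies a summability condition, or has a monotone density. Then $2^n$ times the error converges to an explicit, possibly infinite, constant. Smoothness cannot replace positivity: for some compactly supported $C^\infty$ density the limit does not exist. On the half-line, we show that the earlier bound is sharp within a factor $48$ for all nonincreasing densities and all $n$, and we find the exact asymptotics for regularly varying tails of exponent $1\le\alpha<2$. We also characterize asymptotic optimality under the hypotheses of the limit theorem, and show that no continuous split function is asymptotically best for all distributions.

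## 1 Introduction

Computing with probability distributions requires finite representations whose accuracy can be predicted. A particularly cheap representation is obtained by cutting a distribution $\mu$ at its mean and repeating the operation on both conditional distributions. After $n$ rounds there are $2^n$ cells. Moving the mass of each cell to its mean gives a discrete distribution $\mu^{(n)}$.

This construction underlies Dubins' solution of the Skorokhod embedding problem [2], Simons' martingale [3], and the sequential barycenter arrays of Hill and Monticino [4], whose discrete versions are studied in [5]. Zhang, Ramdas and Wang [6] proved exponential decay of its mean-square error under a moment of order greater than two. Zhang and Luo [7] found the optimal worst-case mean-square rate for bounded distributions.

The closest work is that of Bilgin, Hallqvist Elias, Selby and Stanley-Marbell [1], continued for computational graphs in [8]. Its main theorem is an upper bound on $W_1(\mu,\mu^{(n)})$, from which the authors deduce the exponential rate of decay for polynomial tails. These results do not identify the leading term. For the unit exponential distribution, for example, they place the limit points of $2^nW_1(\mu,\mu^{(n)})$ between $1$ and about $2.39$.

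For optimal quantizers, the leading term is given by Zador's theorem [9]. For quantizers with a prescribed point density, it is given by Bennett's integral [10], under hypotheses such as those in [11, 12]. Neither theory applies directly here, because the cells are produced by a nonlinear recursion. One must prove both that a point density exists and that the error does not concentrate on sets of negligible probability.

### 1.1 Contributions

We prove an analogue of Zador's theorem for mean splitting under positivity and tail conditions, with no smoothness assumption (Theorem 1.1). Neither condition can be dropped (Example 4.3 and Theorem 4.2).

Whenever the bound of [1] is of order $2^{-n}$, we improve its asymptotic constant by the best possible factor. For nonincreasing densities we prove a matching lower bound at every $n$ (Theorem 1.2). For regularly varying tails we replace the logarithmic asymptotics of [1, Theorem 1.2] by the leading term, with a condition on the density when the exponent is at least two (Theorem 1.3).

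Section 5 applies these results to Questions 1 and 2 of [1], which ask when mean splitting is asymptotically optimal and whether a best split function exists.

### 1.2 Theoretical main results

Throughout, $\mu$ is **continuous** (it has no atoms) and has **finite mean** $\bar\mu$. Let $X\sim\mu$, let $f$ be the density of the absolutely continuous part of $\mu$, and put
$$\Delta_n=\Delta_n(\mu)=W_1(\mu,\mu^{(n)}),$$
$$\omega_0=\bar\mu,\qquad \omega_{j+1}=\mathbb E[X\mid X>\omega_j],\qquad \tau_j=\mathbb E(X-\omega_j)_+ .$$
If $\operatorname{supp}\mu=\mathbb R_+$ and $\omega_{-1}=0$, then [1, Theorem 1.1] reads
$$\Delta_n\le B_n:=\sum_{j=0}^{n-1}2^{j-n}(\omega_j-\omega_{j-1})\,\mu(\omega_{j-1},\omega_j]+2\tau_n. \tag{1}$$

Let $\Omega_w$, $w\in\{\pm\}^k$, be the cells after $k$ rounds. Define
$$L_k(\mu)=\frac{2^k}{4}\sum_{w\in\{\pm\}^k}\Big(\int_{\Omega_w}\sqrt f\,dx\Big)^2,\qquad Q(\mu)=\lim_{k\to\infty}L_k(\mu)\in[0,\infty]. \tag{2}$$
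The sequence $L_k$ is nondecreasing because $(a+b)^2\le2(a^2+b^2)$. Its first term $L_0$ is Zador's constant.

Our positivity condition is

**(P)** $f>0$ Lebesgue-almost everywhere on $\operatorname{supp}\mu$.

It allows a singular part and gaps in the support. We call the right tail *short* if the support is bounded above or $\sum_j2^j\tau_j<\infty$. In the setting of (1), this is equivalent to $B_n=O(2^{-n})$. We call the right tail *monotone* if $\mu$ has a nonincreasing density on some half-line $(x_0,\infty)$. Both terms apply to the left tail by reflection.

**Theorem 1.1.** *Let $\mu$ be continuous with finite mean, and let $\ell_n(x)$ be the length of the level-$n$ cell containing $x$.*

*(i) For almost every $x$ with $f(x)>0$, the limit $h(x)=\lim_n2^n\ell_n(x)$ exists in $(0,\infty)$. Moreover,*
$$\liminf_{n\to\infty}2^n\Delta_n\ \ge\ Q(\mu)=\frac14\int_{\{f>0\}}fh\,dx .$$

*(ii) If (P) holds and each tail is short or monotone, then*
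$$\lim_{n\to\infty}2^nW_1(\mu,\mu^{(n)})=Q(\mu),$$
*and the limit is finite if and only if both tails are short.*

**Theorem 1.2.** *Let $\mu$ be continuous with finite mean and $\operatorname{supp}\mu=\mathbb R_+$.*

*(i) The sequence $2^nB_n$ converges in $(0,\infty]$, and*
$$\limsup_{n\to\infty}2^n\Delta_n\le\tfrac12\lim_{n\to\infty}2^nB_n .$$
*The factor $1/2$ cannot be lowered.*

*(ii) If $\mu$ has a nonincreasing density on $(0,\infty)$, then $B_n/48\le\Delta_n\le B_n$ for every $n\ge0$.*

**Theorem 1.3.** *Let $\mu$ be a continuous distribution on $\mathbb R_+$ with finite mean, and let $S(x)=\mu(x,\infty)$ be regularly varying with index $-\alpha$, where $\alpha\ge1$. For $\alpha>1$, put $r=\alpha/(\alpha-1)$ and let $\pi$ be the distribution on $[1,r]$ with density proportional to $x^{-\alpha-1}$.*

*(i) If $\alpha=1$, then $\Delta_n\sim2\tau_n$.*

*(ii) If $1<\alpha<2$, then $\Delta_n\sim K_\alpha\tau_n$, where*
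$$K_\alpha=2+\frac1{r-\bar\pi}\sum_{k\ge0}r^{(\alpha-1)(k+1)}\Delta_k(\pi)<\infty .$$

*(iii) If $\alpha=2$ and the right tail is monotone but not short, then*
$$\Delta_n\sim(\log2)\,2^{-n}\sum_{j=0}^{n-1}2^j\tau_j .$$

*(iv) If $\alpha>2$, the right tail is short. Hence $2^n\Delta_n\to Q(\mu)<\infty$ under (P).*

The proofs start from an exact identity for a single cut. It shows that the mass of a cell, multiplied by $2^n$ and by a factor measuring how central its mean is, forms an $L^2$-bounded supermartingale under *Lebesgue measure*. This gives both the point density $1/h$ and the uniform integrability needed to pass to the limit.

### 1.3 Outline of the article

Section 2 lists the standard results that we use, and Section 3 fixes notation for the algorithm. Section 4 proves the three theorems and gives examples and counterexamples. Section 5 treats optimality, and Section 6 records what remains open.

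## 2 Notation, definitions and prerequisites

We write $|w|$ for the length of a word $w$ in the letters $\pm$, and $|I|$ for the length of an interval $I$. "Almost everywhere" refers to Lebesgue measure. The relation $a_n\sim b_n$ means $a_n/b_n\to1$.

### 2.1 The Wasserstein distance

On the line, $W_1(\mu,\nu)=\int|F_\mu-F_\nu|\,dx$, and the monotone coupling is optimal. If $f\ge c$ on an interval of length $t$ and $\nu$ is supported on at most $M$ points, then
$$W_1(\mu,\nu)\ge c\int_0^{t/(2M)}(t-2Mu)\,du=\frac{ct^2}{4M}. \tag{3}$$
Indeed, the points within distance $u$ of $\operatorname{supp}\nu$ have measure at most $2Mu$.

### 2.2 Zador's theorem

**Theorem 2.1** ([9, Theorem 6.2]). *If $\mu$ has a finite moment of some order greater than one, then*
$$\lim_{N\to\infty}N\inf_{\#\operatorname{supp}\nu\le N}W_1(\mu,\nu)=\frac14\Big(\int\sqrt f\,dx\Big)^2=L_0(\mu)<\infty .$$

If in addition $L_0(\mu)>0$, we call mean splitting *asymptotically optimal* for $\mu$ when $2^n\Delta_n\to L_0(\mu)$.

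### 2.3 Regular variation

Let $S$ be an integrable tail function that is regularly varying with index $-\alpha$. We use the following facts, valid as $x\to\infty$ [13, Sections 1.5 and 1.7].

- $S(xy)/S(x)\to y^{-\alpha}$ locally uniformly in $y>0$.
- $\int_x^\infty S(t)\,dt\big/(xS(x))\to1/(\alpha-1)$, read as $\infty$ when $\alpha=1$ (Karamata's theorem).
- If the tail has an eventually monotone density $f$, then $f(x)\sim\alpha S(x)/x$ (the monotone density theorem).

## 3 The mean-split algorithm

Let $\Omega_\emptyset$ be an interval of full $\mu$-measure that is bounded on each side on which the support is bounded. Its choice affects neither $\mu^{(n)}$ nor $L_k$.

**Definition 3.1.** Given a cell $\Omega_w$, let $p_w=\mu(\Omega_w)$, let $\mu_w=\mu(\cdot\mid\Omega_w)$, and let $m_w$ be the mean of $\mu_w$. Set
$$\Omega_{w-}=\Omega_w\cap(-\infty,m_w],\qquad \Omega_{w+}=\Omega_w\cap(m_w,\infty),\qquad \mu^{(n)}=\sum_{|w|=n}p_w\delta_{m_w}.$$

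Every $p_w$ is positive because $\mu$ is continuous. The map sending each level-$n$ cell to its mean is monotone, so, as in [1, Lemma 4.3],
$$\Delta_n=\sum_{|w|=n}\int_{\Omega_w}|x-m_w|\,d\mu. \tag{4}$$
It follows from (2) and (4) that, for $n\ge k$,
$$\Delta_n(\mu)=\sum_{|w|=k}p_w\Delta_{n-k}(\mu_w),\qquad Q(\mu)=2^k\sum_{|w|=k}p_wQ(\mu_w). \tag{5}$$
Condition (P) passes from $\mu$ to every $\mu_w$.

If the support is unbounded above, then $\omega_j\to\infty$. Otherwise we would have
$$\omega_{j+1}-\omega_j\ge\tau_j\ge\mathbb E(X-\sup_i\omega_i)_+>0$$
for all $j$, a contradiction. The same argument applies on the left. Thus every point of $\Omega_\emptyset$ lies in a bounded cell from some level on.

For a bounded cell, define
$$\ell_w=|\Omega_w|,\qquad \lambda_w=\frac{m_w-\inf\Omega_w}{\ell_w},\qquad \sigma_w=\sqrt{\lambda_w(1-\lambda_w)},$$
$$D_w=\frac{p_{w+}\lambda_{w+}+p_{w-}(1-\lambda_{w-})}{p_w}.$$
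Then $0<\sigma_w\le1/2$ and $0<D_w<1$. We write $p_n(x)$, $\ell_n(x)$, $\sigma_n(x)$ and $D_n(x)$ for the values on the level-$n$ cell containing $x$. Finally, set
$$Y_n(x)=2^np_n(x)\sigma_n(x).$$

## 4 Analysis of the algorithm

### 4.1 Preliminary results

The quantity $\ell_w\sigma_w$ is the geometric mean of the distances from $m_w$ to the ends of its cell. The idea of following such geometric means through the recursion comes from [1, Lemma 4.4], where it yields an inequality. We need an identity for their squares.

**Lemma 4.1.** *For every bounded cell,*
$$\int_{\Omega_w}|x-m_w|\,d\mu=2D_w\,p_w\ell_w\sigma_w^2,\qquad
\sum_\pm p_{w\pm}^2\ell_{w\pm}\sigma_{w\pm}^2=D_w(1-D_w)\,p_w^2\ell_w\sigma_w^2. \tag{6}$$

*Proof.* Omit $w$ from the notation and put $\theta_\pm=p_\pm/p$. The children have lengths $\lambda\ell$ and $(1-\lambda)\ell$. The relation $\theta_-(m-m_-)=\theta_+(m_+-m)$ therefore becomes
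$$\theta_-\lambda(1-\lambda_-)=\theta_+(1-\lambda)\lambda_+. \tag{7}$$
Since $D=\theta_+\lambda_++\theta_-(1-\lambda_-)$, this gives
$$\theta_+\lambda_+=\lambda D,\qquad \theta_-(1-\lambda_-)=(1-\lambda)D. \tag{8}$$
The integral in (6) equals $2p\theta_+(1-\lambda)\ell\lambda_+=2Dp\ell\sigma^2$. By (8),
$$p_-^2\ell_-\sigma_-^2=p^2\ell\sigma^2D\,\theta_-\lambda_-,\qquad p_+^2\ell_+\sigma_+^2=p^2\ell\sigma^2D\,\theta_+(1-\lambda_+).$$
Add these equalities and use $\theta_-\lambda_-+\theta_+(1-\lambda_+)=1-D$. ∎

**Lemma 4.2.** *Let $\Omega_\emptyset$ be bounded, with endpoints $a<b$. Equip it with normalized Lebesgue measure and the filtration $(\mathcal F_n)$ generated by the cells. Then $(Y_n)$ is an $L^2$-bounded supermartingale, so it converges almost everywhere and in $L^1$ to a limit $Y$. Moreover, $(2D_n-1)Y_n\to0$ in $L^2$, and*
$$2^n\Delta_n=\int_a^b2D_n\sigma_nY_n\,dx\le(b-a)\sigma_\emptyset\le\frac{b-a}2. \tag{9}$$

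*Proof.* The second identity in (6) says that
$$\mathbb E[Y_{n+1}^2\mid\mathcal F_n]=4D_n(1-D_n)Y_n^2=Y_n^2-(2D_n-1)^2Y_n^2 .$$
Hence $(Y_n)$ is bounded in $L^2$, and
$$\sum_n\int(2D_n-1)^2Y_n^2\le\int Y_0^2 .$$
Jensen's inequality gives $\mathbb E[Y_{n+1}\mid\mathcal F_n]\le Y_n$. The equality in (9) follows from (4) and (6). The inequalities follow from $2D_n\sigma_n\le1$ and $\int Y_n\le\int Y_0$. ∎

The inequalities in (9) recover [1, Theorem 4.2]. Next we describe the cells around a fixed point.

**Lemma 4.3.**

*(a) Consider a nested sequence of bounded cells of consecutive levels, with endpoints $a_n\uparrow a$ and $b_n\downarrow b$. If $a<b$, then $\sigma_n\to0$ along the sequence and $\mu(a,b)=0$.*

*(b) For almost every $x\in\Omega_\emptyset\setminus\operatorname{supp}\mu$, we have $\sigma_n(x)\to0$.*

*(c) For almost every $x$ with $f(x)>0$,*
$$\ell_n(x)\to0,\qquad \frac{p_n(x)}{\ell_n(x)}\to f(x),\qquad \sigma_n(x)\to\frac12,\qquad D_n(x)\to\frac12,$$
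*and the average $A_n(x)$ of $\sqrt f$ over the cell of $x$ tends to $\sqrt{f(x)}$.*

*Proof.* (a) The ratio $\ell_{n+1}/\ell_n$ equals $\lambda_n$ or $1-\lambda_n$, and it tends to $1$. Thus $\sigma_n\to0$. On the other hand,
$$\ell_n^2\sigma_n^2=(m_n-a_n)(b_n-m_n)\ge\int_a^b(y-a)\,d\mu\int_a^b(b-y)\,d\mu ,$$
so $\mu(a,b)=0$.

(b) Let $x$ lie in an open $\mu$-null interval $G\subset\Omega_\emptyset$. A cell has positive mass on both sides of its mean, so a cell that is cut inside $G$ contains all of $G$. Its descendants do not. Hence at most one cell containing $x$ is cut inside $G$. It follows that $\ell_n(x)$ stays bounded away from zero, and (a) applies.

(c) By Lebesgue's differentiation theorem, for almost every $x$ the total variation of $\mu-f(x)\,\mathrm{Leb}$ on $[x-t,x+t]$ is $o(t)$. Fix such an $x$ with $f(x)>0$. Every nondegenerate closed interval containing $x$ has positive mass, so $\ell_n(x)\to0$ by (a).

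Consequently $p_n/\ell_n\to f(x)$, and the conditional distribution on the cell, rescaled to $[0,1]$, tends to the uniform distribution in total variation. Its mean tends to $1/2$, and its mean absolute deviation $2D_n\sigma_n^2$ tends to $1/4$. This gives the limits of $\sigma_n$ and $D_n$. The last assertion follows from
$$|\sqrt{f(y)}-\sqrt{f(x)}|\le|f(y)-f(x)|/\sqrt{f(x)} .\qquad ∎$$

### 4.2 The point density and distributions with bounded support

*Proof of Theorem 1.1(i).* Apply Lemma 4.2 to $\mu_w$ for each of the countably many bounded cells. It shows that $Y_n$ has a finite limit $Y$ almost everywhere on $\Omega_\emptyset$. By Lemma 4.3(c),
$$2^n\ell_n\to h:=2Y/f\quad\text{almost everywhere on }\{f>0\}.$$

A level-$k$ cell $\Omega_w$ contains $2^{n-k}$ cells of level $n$. The integral of $(2^n\ell_n)^{-1}$ over each bounded one is $2^{-n}$. Fatou's lemma gives
$$\int_{\Omega_w\cap\{f>0\}}\frac{dx}h\le2^{-k}.$$
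In particular, $h>0$ almost everywhere on $\{f>0\}$. By the Cauchy–Schwarz inequality,
$$\Big(\int_{\Omega_w}\sqrt f\Big)^2\le2^{-k}\int_{\Omega_w\cap\{f>0\}}fh .$$
Thus $L_k\le\frac14\int_{\{f>0\}}fh$ for every $k$.

Integrating only over the bounded level-$n$ cells, we also have
$$L_n\ge\frac14\int2^n\ell_nA_n^2\,dx,\qquad 2^n\Delta_n\ge\int2D_n\sigma_nY_n\,dx .$$
Both $\frac14 2^n\ell_nA_n^2$ and $2D_n\sigma_nY_n$ tend to $fh/4$ almost everywhere on $\{f>0\}$. Two more applications of Fatou's lemma finish the proof. ∎

For bounded support there is an expansion that does not require (P).

**Theorem 4.1.** *Let $\mu$ be a continuous distribution on $\Omega_\emptyset=[a,b]$, and let $R=\operatorname{supp}\mu\cap\{f=0\}$. Then*
$$2^n\Delta_n=Q(\mu)+\int_R\sigma_nY\,dx+o(1). \tag{10}$$
*In particular, $2^n\Delta_n\to Q(\mu)$ under (P). For every $k\ge0$,*
$$L_k\le Q(\mu)\le\limsup_{n\to\infty}2^n\Delta_n\le U_k:=2^{k-1}\sum_{|w|=k}p_w\ell_w\sigma_w\le\frac{b-a}4. \tag{11}$$
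*If $f>0$ almost everywhere on $[a,b]$, then $U_k\downarrow Q(\mu)$.*

*Proof.* Lemma 4.2 gives
$$2^n\Delta_n=\int_a^b\sigma_nY\,dx+o(1).$$
By Lemma 4.3 and dominated convergence, the part of this integral outside the support tends to zero. The part over $\{f>0\}$ tends to $\frac12\int_{\{f>0\}}Y=Q(\mu)$. This proves (10).

Since $\sigma_n\le1/2$, the upper limit is at most $\frac12\int Y$. The numbers $U_k=\frac12\int Y_k$ decrease to $\frac12\int Y$, and $U_0\le(b-a)/4$. The remaining assertions follow. ∎

### 4.3 Distributions with unbounded support

Suppose first that $\Omega_\emptyset=[0,\infty)$ and that the support is unbounded. With $\omega_{-1}=0$, put
$$J_j=(\omega_{j-1},\omega_j],\quad d_j=|J_j|,\quad q_j=\mu(J_j),\quad \nu_j=\mu(\cdot\mid J_j),\quad s_j=\mu(\omega_j,\infty).$$
The point $\omega_j$ is the conditional mean on $(\omega_{j-1},\infty)$. Therefore
$$\tau_j=q_j(\omega_j-\bar\nu_j)\le q_jd_j\le s_{j-1}d_j=\tau_{j-1}\qquad(j\ge0). \tag{12}$$
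Up to an endpoint, $J_j$ is a cell of level $j+1$. Formula (4) and the integral formula in Theorem 1.1(i) give
$$\Delta_n=\sum_{j=0}^{n-1}q_j\Delta_{n-j-1}(\nu_j)+2\tau_n,\qquad Q(\mu)=\sum_{j\ge0}2^{j+1}q_jQ(\nu_j). \tag{13}$$
The first decomposition is the one used in [1]. Together with (9), it yields (1).

Let $\Sigma=\sum_{j\ge0}2^jq_jd_j$. By (12), the right tail is short exactly when $\Sigma<\infty$, and $2^nB_n\to\Sigma$ whether or not $\Sigma$ is finite.

**Lemma 4.4.** *If $\Sigma<\infty$, then $\limsup_n2^n\Delta_n\le\Sigma/2$. If (P) also holds, then $2^n\Delta_n\to Q(\mu)<\infty$.*

*Proof.* Since $2^n\tau_n\to0$, (13) gives
$$2^n\Delta_n=\sum_{j<n}2^{j+1}q_j\big[2^{n-j-1}\Delta_{n-j-1}(\nu_j)\big]+o(1).$$
The bracket is at most $d_j/2$ by (9), so the terms are dominated by a summable sequence. By Theorem 4.1, the upper limit of the bracket is at most $d_j/4$, and under (P) the bracket tends to $Q(\nu_j)$. Apply the reverse Fatou lemma for the first claim and dominated convergence for the second. ∎

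**Lemma 4.5.** *Suppose that $\mu$ has a nonincreasing density on $(0,\infty)$. Then $\Delta_n\ge B_n/48$ for all $n$. If $\Sigma=\infty$, then $Q(\mu)=\infty$.*

*Proof.* Put
$$z_j=\sup_{0<t\le d_j}t^2f(\omega_{j-1}+t).$$
Monotonicity, (3) and the inequality $Q\ge L_0$ give
$$q_j\Delta_k(\nu_j)\ge2^{-k}z_j/4,\qquad q_jQ(\nu_j)\ge z_j/4. \tag{14}$$

To bound $z_j$ from below, write
$$\tau_{j-1}-\tau_j=\int_0^{d_j}tf(\omega_{j-1}+t)\,dt+d_js_j .$$
By Cauchy–Schwarz, the square of the integral is at most $z_jd_jq_j\le z_j\tau_{j-1}$. Beyond $\omega_j$ we have $f\le z_j/d_j^2$, so
$$\tau_j\ge\int_0^\infty(s_j-tz_j/d_j^2)_+\,dt=\frac{(d_js_j)^2}{2z_j}.$$
Since $\tau_j\le\tau_{j-1}$ and $(1+\sqrt2)^2<6$, we obtain
$$(\tau_{j-1}-\tau_j)^2\le6z_j\tau_{j-1}. \tag{15}$$
Applying $y^2\ge y-\frac14$ to $y=1-\tau_j/\tau_{j-1}$ yields
$$6z_j\ge\tfrac34\tau_{j-1}-\tau_j. \tag{16}$$

Monotonicity has two further consequences. First, $\bar\nu_j$ lies in the left half of $J_j$. Second, the distribution function of $X$ given $X>\omega_{j-1}$ is concave on $[\omega_{j-1},\infty)$. By Jensen's inequality its value at the mean $\omega_j$ is at least $1/2$, so $q_j\ge s_{j-1}/2$. With (12), these facts give
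$$\tau_j\ge q_jd_j/2\ge\tau_{j-1}/4. \tag{17}$$

Let $n\ge1$ and $V_n=\sum_{j=0}^{n-1}2^j\tau_j$. By (16) and (17),
$$6\sum_{j=0}^{n-1}2^jz_j\ge\tfrac32\big(V_n-2^{n-1}\tau_{n-1}\big)-V_n\ge\tfrac12V_n-3\cdot2^n\tau_n .$$
Now (13) and (14) imply
$$2^n\Delta_n\ge\frac12\sum_{j=0}^{n-1}2^jz_j+2^{n+1}\tau_n\ge\frac{V_n}{24}+\frac74\,2^n\tau_n .$$
By (17), $2^nB_n\le2V_n+2^{n+1}\tau_n$. Hence $\Delta_n\ge B_n/48$. For $n=0$ we have $\Delta_0=B_0$.

Finally, suppose that $Q(\mu)<\infty$. Then $\sum_j2^jz_j<\infty$ by (13) and (14). Inequality (15) gives $\sqrt{\tau_{j-1}}-\sqrt{\tau_j}\le\sqrt{6z_j}$. As $\tau_j\to0$, it follows that
$$\sqrt{2^j\tau_{j-1}}\le\sum_{i\ge j}2^{-(i-j)/2}\sqrt{6\cdot2^iz_i}.$$
The right side is the convolution of an $\ell^1$ sequence with an $\ell^2$ sequence. Thus $\sum_j2^j\tau_{j-1}<\infty$, and $\Sigma<\infty$ by (12). ∎

*Proof of Theorem 1.1(ii).* Choose $k\ge1$ so large that, on any side whose tail is not short, the outermost level-$k$ cell has a monotone density. We apply (5).

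For each bounded level-$k$ cell, $2^i\Delta_i(\mu_w)\to Q(\mu_w)<\infty$ by Theorem 4.1. An unbounded cell can be translated and, if necessary, reflected onto the half-line. If its tail is short, Lemma 4.4 gives the same conclusion. Otherwise, Lemma 4.5 gives $2^i\Delta_i(\mu_w)\to\infty=Q(\mu_w)$. Summing over the cells proves the theorem. ∎

*Proof of Theorem 1.2.* We have seen that $2^nB_n\to\Sigma$. The inequalities follow from (1) and Lemmas 4.4 and 4.5.

For sharpness, take $f=2\cdot3^{-j-1}$ on $[j,j+1)$, $j\ge0$. The mean is $1$, and conditioning on $X>j$ translates the distribution by $j$. Hence $\omega_j=j+1$, and each $\nu_j$ is uniform with $Q(\nu_j)=1/4$. We obtain $\Sigma=2$ and $2^n\Delta_n\to1$. ∎

### 4.4 Exact asymptotics for regularly varying tails

*Proof of Theorem 1.3.* By (12) and Karamata's theorem, $d_j/\omega_{j-1}\to1/(\alpha-1)$. For $\alpha>1$ it follows that
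$$\frac{\omega_j}{\omega_{j-1}}\to r,\qquad \frac{\tau_j}{\tau_{j-1}}\to\rho:=r^{1-\alpha}.$$
The number $\rho$ decreases strictly with $\alpha$ and equals $1/2$ at $\alpha=2$. This proves (iv).

Still assuming $\alpha>1$, let $\pi_j$ be the image of $\nu_j$ under the increasing affine map from $J_j$ onto $(1,r]$. Regular variation gives $\pi_j\to\pi$ weakly. Since $\pi$ is continuous, induction on the level shows that the endpoints, masses and means of the cells converge. Thus $\Delta_k(\pi_j)\to\Delta_k(\pi)$ for each fixed $k$. By (12) and scaling,
$$q_j\Delta_k(\nu_j)=\tau_j\,\frac{\Delta_k(\pi_j)}{r-\bar\pi_j}. \tag{18}$$

*Part (ii).* Rewrite (13) as
$$\frac{\Delta_n}{\tau_n}=2+\sum_{k=0}^{n-1}\frac{q_{n-k-1}\Delta_k(\nu_{n-k-1})}{\tau_n}. \tag{19}$$
Fix $\rho'\in(1/2,\rho)$. Only finitely many ratios $\tau_j/\tau_{j-1}$ are smaller than $\rho'$. By (9) and (12), the $k$th summand is therefore at most
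$$2^{-k-1}\tau_{n-k-2}/\tau_n\le C(2\rho')^{-k},$$
with $C$ independent of $n$ and $k$. By (18), it tends to $\rho^{-k-1}\Delta_k(\pi)/(r-\bar\pi)$. Dominated convergence proves (ii).

*Part (i).* Here $d_j/\omega_{j-1}\to\infty$, so
$$1-\frac{\tau_j}{\tau_{j-1}}=\int_0^1\frac{S(\omega_{j-1}+td_j)}{S(\omega_{j-1})}\,dt\to0 .$$
The preceding domination of (19) holds with $\rho'=3/4$. By (12), the relative position of $\bar\nu_j$ in $J_j$ is at most $1-\tau_j/\tau_{j-1}$. Hence (9) gives $q_j\Delta_k(\nu_j)=o(\tau_{j-1})$. Every summand in (19) tends to zero, which proves (i).

*Part (iii).* Now $r=2$ and $\pi$ has density $\frac83x^{-3}$. Its conditional mean on an interval is the harmonic mean of the endpoints. Its level-$k$ cells thus have equal lengths $2^{-k-1}$ in the variable $1/x$. Consequently
$$h(x)=x^2/2,\qquad Q(\pi)=\tfrac13\log2,\qquad \bar\pi=\tfrac43 .$$

We claim that $2^k\Delta_k(\pi_j)\to Q(\pi)$ as $\min(j,k)\to\infty$. Consider first a distribution $\eta$ on an interval of length $\ell$ whose density varies by a factor of at most $1+\varepsilon$. Every cell has $\lambda_w=\frac12+O(\varepsilon)$, and hence $D_w=\frac12+O(\varepsilon)$. The equality in (9), together with $\int Y_i\le\ell/2$, bounds $\Delta_i(\eta)$ from above. Inequality (3) bounds it from below. The result is
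$$2^i\Delta_i(\eta)=(1+O(\varepsilon))\,\ell/4\quad\text{uniformly in }i\ge0. \tag{20}$$

By the monotone density theorem, the densities of $\pi_j$ converge uniformly to that of $\pi$. For every sufficiently large $k_0$, (20) therefore applies on all level-$k_0$ cells of $\pi_j$ once $j$ is large. By (5),
$$2^k\Delta_k(\pi_j)=(1+O(\varepsilon))\,2^{k_0}\Delta_{k_0}(\pi_j)\qquad(k\ge k_0).$$
Let $j\to\infty$, then $k_0\to\infty$, and then $\varepsilon\to0$. Theorem 4.1 gives the claim.

Put $a_j=2^j\tau_j$. By (13) and (18),
$$2^n\Delta_n=\sum_{j<n}c_{j,n}a_j+2a_n,\qquad c_{j,n}=\frac{2\cdot2^{n-j-1}\Delta_{n-j-1}(\pi_j)}{2-\bar\pi_j}.$$
The coefficients $c_{j,n}$ are bounded, and they tend to $\log2$ as $\min(j,n-j)\to\infty$. We have $\sum_ja_j=\infty$ and $a_{j+1}/a_j\to1$. Hence $a_n$, and any fixed number of initial or final terms of the sum, are $o(\sum_{j<n}a_j)$. This proves (iii). ∎

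### 4.5 Examples

**Example 4.1.** For the unit exponential distribution, $\omega_j=j+1$ and $q_j=e^{-j}(1-e^{-1})$. All the $\nu_j$ are translates of $\nu_0$, so (13) gives
$$Q(\mu)=\frac{2(e-1)}{e-2}\,Q(\nu_0).$$
For $\nu_0$, direct integration gives $L_0=\tanh(1/4)$ and $U_0=\sqrt{e-2}/(2(e-1))$. Theorem 1.1 and (11) now yield
$$1.17<\frac{2(e-1)}{e-2}\tanh\frac14\le\lim_{n\to\infty}2^n\Delta_n\le\frac1{\sqrt{e-2}}<1.18 .$$
Zador's constant is $1$, so the asymptotic loss against the optimal quantizer lies between 17% and 18%. Larger $k$ in (11) determine the limit to any accuracy.

**Example 4.2.** For $S(x)=x^{-2}$, $x\ge1$, we have $\tau_j=2^{-j-1}$. Theorem 1.3(iii) gives
$$\Delta_n\sim\frac{\log2}{2}\,n2^{-n},$$
which sharpens the estimate $O(n2^{-n})$ in [1, Example 4.2].

The experiments in [1] also use $S(x)=e/(x\log^2x)$, $x\ge e$. Here $t_j=\log\omega_j$ satisfies $t_{j+1}=t_j+\log(1+t_j)$. The increments of $t_j/\log t_j$ tend to $1$, so $t_n\sim n\log n$. Since $\tau_n=e/t_n$, Theorem 1.3(i) gives
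$$\Delta_n\sim\frac{2e}{n\log n}.$$

**Example 4.3.** The tail hypothesis in Theorem 1.1(ii) cannot be removed. For $j\ge0$, spread mass $4\cdot5^{-j-1}$ uniformly on $[3^j-\frac12,3^j+\frac12]$. Then (P) holds, $\omega_j=2\cdot3^j$, and (13) gives $Q(\mu)=2/3$. However, $\tau_n=\frac45(3/5)^n$, so $2^n\Delta_n\ge2^{n+1}\tau_n\to\infty$.

### 4.6 A smooth density for which the limit does not exist

The integral over $R$ in (10) can oscillate. To show this, we prescribe the barycenters in advance, as in [4], and use subdivision ratios that depend only on the level, as in Salem's singular functions [14]. We then prune the construction to make it smooth.

**Theorem 4.2.** *There is a probability density $f\in C^\infty(\mathbb R)$, supported in $[0,1]$, for which*
$$Q(\mu)=\liminf_{n\to\infty}2^n\Delta_n<\limsup_{n\to\infty}2^n\Delta_n .$$

*Proof.* **Step 1: the ratios.** For $n\ge0$, set
$$u_n=-n^{1/8}\sin^2(n^{1/8}),\qquad \delta_n=u_{n+1}-u_n,$$
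$$\hat\lambda_n=\frac1{1+e^{-u_n}},\qquad \hat\sigma_n=\sqrt{\hat\lambda_n(1-\hat\lambda_n)}.$$
Then $\delta_n=O(n^{-3/4})$ and $\frac12e^{-n^{1/8}}\le\hat\lambda_n\le\frac12$. Along the integers nearest to the zeros of $\sin(t^{1/8})$, we have $u_n\to0$. Thus $\limsup_n\hat\sigma_n=1/2$.

The set $\{n:|\sin(n^{1/8})|<\varepsilon\}$ has upper density $O(\varepsilon)$, and $\hat\lambda_n\to0$ outside it. With $H(t)=-t\log t-(1-t)\log(1-t)$, we conclude that
$$\liminf_n\hat\sigma_n=0,\qquad \frac1n\sum_{k<n}H(\hat\lambda_k)\to0. \tag{21}$$

**Step 2: a weighted tree of intervals.** Start with $I_\emptyset=[0,1]$ and weight $P_\emptyset=1$. Cut each level-$n$ interval $I_w$ at the point $c_w$ of relative position $\hat\lambda_n$, assigning $c_w$ to the left child. Set $P_{w\pm}=\theta_{n,\pm}P_w$, where
$$\theta_{n,-}+\theta_{n,+}=1,\qquad \theta_{n,-}/\theta_{n,+}=e^{\delta_n}.$$
This is exactly (7) with $\lambda=\hat\lambda_n$ and $\lambda_\pm=\hat\lambda_{n+1}$. Hence
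$$P_w=P_{w-}+P_{w+},\qquad P_wc_w=P_{w-}c_{w-}+P_{w+}c_{w+}. \tag{22}$$
Since $\theta_{n,\pm}\to1/2$, we also have $P_w\le C(2/3)^{|w|}$.

Define $\hat Y_n=2^nP_w\hat\sigma_n$ on $I_w$ for $|w|=n$. The proof of the second identity in (6) uses only (7). Therefore $\hat Y_n$ is an $L^2$-bounded supermartingale, with a limit $\hat Y$ almost everywhere and in $L^1$. By (8),
$$\frac{\int\hat Y_{n+1}}{\int\hat Y_n}
=2\big(\hat\lambda_n\theta_{n,-}+(1-\hat\lambda_n)\theta_{n,+}\big)\frac{\hat\sigma_{n+1}}{\hat\sigma_n}
=2\sqrt{\theta_{n,-}\theta_{n,+}}=\frac1{\cosh(\delta_n/2)} .$$
As $\sum_n\delta_n^2<\infty$, we obtain $\int\hat Y>0$.

**Step 3: pruning.** Let $I_n(x)$ be the level-$n$ interval containing $x$. Under Lebesgue measure, $-\log|I_n(x)|$ is a sum of independent variables with means $H(\hat\lambda_k)$, $k<n$, and uniformly bounded variances. By Kolmogorov's strong law and (21),
$$n^{-1}\log|I_n(x)|\to0\quad\text{almost everywhere}.$$
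By Egorov's theorem, the convergence is uniform on some set $A\subset\{\hat Y>0\}$ of positive measure.

Call $w$ *active* if $I_w$ meets $A$. Call it *terminal* if it is not active but its parent is. By the lower bound on $\hat\lambda_n$, all active and terminal intervals of level $n$ have length at least $e^{-o(n)}$, uniformly. There are thus at most $e^{o(n)}$ of them. In particular, the total weight of the active words of level $n$ tends to zero.

Let $\phi$ be an even $C^\infty$ probability density that is positive exactly on $(-1,1)$. Define
$$f(x)=\sum_{w\text{ terminal}}\frac{P_w}{b_w}\,\phi\Big(\frac{x-c_w}{b_w}\Big),\qquad b_w=\tfrac12\hat\lambda_{|w|}|I_w| .$$
The term indexed by $w$ is supported in the interior of $I_w$, and the terminal intervals are disjoint. For each fixed $k$, the $C^k$ norms of the level-$n$ terms add up to at most $(2/3)^ne^{o(n)}$. Hence $f\in C^\infty(\mathbb R)$.

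**Step 4: the error.** Iterate (22), stopping at terminal words. Since the active weight tends to zero,
$$\int_{I_w}f\,dx=P_w,\qquad \int_{I_w}xf\,dx=P_wc_w$$
for every active or terminal $w$. Thus $f$ is a probability density, and these intervals are cells of its mean-split algorithm with $\Omega_\emptyset=[0,1]$.

Let $K\supset A$ be the set of points of $[0,1]$ that lie in no terminal interval. On $K$ we have $f=0$ and $\sigma_n=\hat\sigma_n$, and $Y=\hat Y$ almost everywhere. The cells around a point of $K$ shrink by Lemma 4.3(a), because $\hat\sigma_n\not\to0$. Hence $K\subset\operatorname{supp}\mu$. In a terminal interval, almost every point either has $f>0$ or lies outside the support. So $R=K$ up to a null set, and (10) becomes
$$2^n\Delta_n=Q(\mu)+\hat\sigma_n\int_K\hat Y\,dx+o(1).$$
The integral is positive, while $\hat\sigma_n$ has lower limit $0$ and upper limit $1/2$. ∎

## 5 Optimality of the algorithm

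### 5.1 Distributions for which mean splitting is asymptotically optimal

The next theorem addresses [1, Question 1].

**Theorem 5.1.** *Let $\mu$ be continuous, with a finite moment of some order greater than one and with $L_0(\mu)>0$. Let $I$ be the interior of the convex hull of its support.*

*(i) If mean splitting is asymptotically optimal for $\mu$, then*
$$\int_{\Omega_w}\sqrt f\,dx=2^{-|w|}\int\sqrt f\,dx\quad\text{for every word }w. \tag{23}$$
*The converse holds under the hypotheses of Theorem 1.1(ii).*

*(ii) If $\mu$ has a locally absolutely continuous density on $I$, mean splitting is asymptotically optimal if and only if $\mu$ is uniform on $I$.*

*(iii) If $\mu$ has a monotone density on $I$, mean splitting is asymptotically optimal if and only if the density is constant on each component of $I\setminus\{\bar\mu\}$.*

*Moreover, the compactly supported step densities for which mean splitting is asymptotically optimal are $W_1$-dense among all distributions with finite mean.*

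*Proof.* (i) We have $L_0\le L_k\le Q\le\liminf_n2^n\Delta_n$. By the equality case of Cauchy–Schwarz, $L_k=L_0$ exactly when (23) holds at level $k$. Both assertions now follow from Theorem 1.1.

(ii) Assume (23). Take a point $x$ as in Lemma 4.3(c) at which $f$ is differentiable, and put $\beta=f'(x)/f(x)$. Let the cell of $x$ have midpoint $c$ and length $\ell\to0$. Uniformly on this cell, and up to constant factors,
$$f(y)\propto1+\beta(y-c)+o(\ell),\qquad \sqrt{f(y)}\propto1+\tfrac\beta2(y-c)+o(\ell).$$
The conditional mean is therefore $c+\beta\ell^2/12+o(\ell^2)$. The point that halves the integral of $\sqrt f$ is $c+\beta\ell^2/16+o(\ell^2)$. These points coincide by (23), so $\beta=0$.

Thus $f'=0$ almost everywhere on $\{f>0\}$. The derivative also vanishes at each zero of $f$ where it exists, since a zero is a minimum. Hence $f$ is constant on $I$. The converse follows from (i).

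(iii) By reflection, assume that $f$ is nonincreasing on $I$. For $x<y$ in $I$ we have $f(y)\le\sqrt{f(x)f(y)}\le f(x)$. Integrating over such pairs in $\Omega_-$, and then in $\Omega_+$, gives
$$\frac12\Big(\int_{\Omega_-}\sqrt f\Big)^2\le\int_{\Omega_-}(\bar\mu-x)f\,dx=\int_{\Omega_+}(y-\bar\mu)f\,dy\le\frac12\Big(\int_{\Omega_+}\sqrt f\Big)^2 .$$
Since $f>0$ on $I$, equality throughout holds exactly when $f$ is constant on each side of $\bar\mu$. In that case the support is bounded and all later cuts are bisections, so (23) holds and (i) applies.

For the last assertion, it suffices to approximate a continuous $\mu$ with bounded support. For each word $w$ of length $k$, spread the mass $p_w$ uniformly over an interval of length $\varepsilon/p_w$ centered at $m_w$. Choose $\varepsilon$ so small that each block lies inside its cell and has length at most $2^{-k}$. Call the resulting distribution $\eta_k$.

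The first $k$ rounds of cuts are the same for $\eta_k$ and $\mu$, and each block contributes $\sqrt\varepsilon$ to the integral of the square root of the density. Hence $\eta_k$ satisfies (23) and (P). By (9), $\eta_k\to\mu$ in $W_1$. ∎

### 5.2 There is no best continuous split function

Call $s$ a *continuous split function* if it assigns to each distribution with finite mean a point in the convex hull of its support, continuously with respect to $W_1$. This class contains the mean and all the weakly continuous split functions of [1, Definition 3.1].

Let $T^s(\mu,n)$ be the output of Definition 3.1 with $s(\mu_w)$ in place of $m_w$. As in [1], a branch ends in a single atom if its cut leaves no mass on one side. The following theorem answers [1, Question 2] in the negative, even when only asymptotic performance is compared.

**Theorem 5.2.** *There is no continuous split function $s$ such that*
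$$\limsup_{n\to\infty}\frac{W_1(\mu,T^s(\mu,n))}{W_1(\mu,T^t(\mu,n))}\le1 \tag{24}$$
*for every continuous split function $t$ and every $\mu$ with a compactly supported step density. If (24) holds for all such $\mu$ with $t$ equal to the mean, then $s$ is the mean.*

*Proof.* We start with the second statement. Let $\mu$ be continuous and have a compact interval as its support. Take $\eta_k$ from the preceding proof. By (24),
$$\limsup_n2^nW_1(\eta_k,T^s(\eta_k,n))\le L_0(\eta_k).$$
In particular, $s(\eta_k)$ leaves positive mass on both sides. Let $a_-$ and $a_+$ be the integrals of the square root of the density of $\eta_k$ on these two sides.

Each side receives at most $2^{n-1}$ atoms, and $W_1$ splits into the contributions of the two sides. Theorem 2.1, applied to each of them, gives
$$\tfrac12(a_-^2+a_+^2)\le L_0(\eta_k)=\tfrac14(a_-+a_+)^2 .$$
Hence $a_-=a_+$, and $s(\eta_k)$ lies between the two central blocks. These blocks lie in the two level-$k$ cells of $\mu$ adjacent to $\bar\mu$, which shrink to $\bar\mu$ by Lemma 4.3(a). Continuity gives $s(\mu)=\bar\mu$. Such distributions $\mu$ are $W_1$-dense, so $s$ is the mean.

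It remains to show that the mean violates (24) for some $t$. Take the interquartile mean
$$t(\nu)=2\int_{1/4}^{3/4}F_\nu^{-1}(u)\,du,$$
which is weakly continuous. Let $\mu$ be uniform on $[0,3]\cup[7,8]$. The rule $t$ cuts at $2$, and then at $1$ and $5$. This leaves four uniform pieces of unit length, so its error is $2^{-n}$ for $n\ge2$. The mean rule cuts at $3$, and for $n\ge1$ its error is
$$\Big(\frac34\cdot\frac34+\frac14\cdot\frac14\Big)2^{1-n}=\frac54\,2^{-n}.\qquad ∎$$

## 6 Discussion and summary

For a continuous distribution with finite mean, the rescaled error $2^n\Delta_n$ has three possible sources. The set where the density is positive contributes the Bennett integral $Q(\mu)$. The zeros of the density inside the support can add an oscillating term, as in Theorem 4.2. The tails can add a further term, as in Example 4.3.

The hypotheses of Theorem 1.1(ii) ensure that the limit is $Q(\mu)$. They are sufficient, and we do not claim that they are necessary. The constant $48$ in Theorem 1.2 has not been optimized.

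### 6.1 Open questions

**Question 1.** What is the supremum of $Q(\mu)/L_0(\mu)$ over log-concave distributions? By Example 4.1, it exceeds $1.17$.

**Question 2.** Is there a nonconstant density, continuous and positive on a compact interval, that satisfies (23)? By Theorem 5.1, it could be neither monotone nor absolutely continuous.

## References

[1] B. A. Bilgin, O. Hallqvist Elias, M. Selby and P. Stanley-Marbell. Quantization of probability distributions via divide-and-conquer: convergence and error propagation under distributional arithmetic operations. arXiv:2505.15283, 2025.

[2] L. E. Dubins. On a theorem of Skorohod. *Ann. Math. Statist.* 39, 1968.

[3] G. Simons. A martingale decomposition theorem. *Ann. Math. Statist.* 41, 1970.

[4] T. Hill and M. Monticino. Constructions of random distributions via sequential barycenters. *Ann. Statist.* 26, 1998.

[5] A. Jara and C. Sing-Long. Discrete sequential barycenter arrays: representation, approximation, and modeling of probability measures. arXiv:2512.02249, 2025.

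[6] Z. Zhang, A. Ramdas and R. Wang. On the existence of powerful p-values and e-values for composite hypotheses. *Ann. Statist.* 52, 2024.

[7] Z. Zhang and H. Luo. Stabilizing the splits through minimax decision trees. arXiv:2502.16758, 2025.

[8] K. O. Hallqvist Elias, M. Selby and P. Stanley-Marbell. Distributional computational graphs: error bounds. arXiv:2601.16250, 2026.

[9] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions.* Lecture Notes in Mathematics 1730, Springer, 2000.

[10] W. R. Bennett. Spectra of quantized signals. *Bell System Tech. J.* 27, 1948.

[11] T. Linder. On asymptotically optimal companding quantization. *Problems Control Inform. Theory* 20, 1991.

[12] S. Na and D. L. Neuhoff. Bennett's integral for vector quantizers. *IEEE Trans. Inform. Theory* 41, 1995.

[13] N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation.* Cambridge University Press, 1987.

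[14] R. Salem. On some singular monotonic functions which are strictly increasing. *Trans. Amer. Math. Soc.* 53, 1943.
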